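# The Number of Cones in a Multiplier for Nondominated Solutions under Finitely Many Solid Domination Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a locally Lipschitz vector optimization problem in Asplund spaces whose domination structure is built from finitely many solid convex cones with a pointed sum. Each cone acts on a closed zone of the image space, and two cones are added where their zones meet. We determine how many of the dual cones are needed to compose a Fritz John multiplier at a nondominated solution. The answer is the strict bramble number of the graph that records which zones meet at potentially dominating outcomes. That many cones always suffice, without a common direction or a qualification condition. For every graph, that many are needed in some finite-dimensional problem with polyhedral cones sharing an interior point. In particular, $\lceil n/2\rceil$ out of $n$ cones suffice and may be needed, and the worst case grows linearly with the dimension of the image space. For piecewise constant closed-graph structures of this kind, the coderivative rule of Bao, Huerga, Jiménez and Novo needs no qualification condition when the graph is a forest. For each graph with a cycle it can fail, although all their other assumptions hold.

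**Keywords** Vector optimization · Domination structures · Nondominated solutions · Multiplier rules · Strict brambles

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29 · 05C83

## 1 Introduction

We study how far necessary conditions for vector optimization can be improved when the domination set jumps from one region of the image space to another.

Let $f:X\to Y$ be a cost function and $\mathcal D:Y\rightrightarrows Y$ a domination structure. Following Yu [1], a point $\bar x$ is nondominated if $\bar y=f(\bar x)$ does not belong to $y+\mathcal D(y)$ for any other outcome $y=f(x)$. The closest necessary conditions are these.

- The results of Eichfelder and Ha [2], Bao and Mordukhovich [3], and Durea et al. [4] use a nonzero vector shared by all the cones. The recent conditions for approximate solutions in [5] keep a requirement of this kind.
- Bao, Huerga, Jiménez and Novo [6, Theorems 4.1 and 4.2] obtain $y^*\ne0$ with
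$$0\in D^*f(\bar x)(y^*)+D^*f(\bar x)\circ D^*\mathcal D(\bar y,0)(y^*).\tag{1}$$
They assume that $f$ is locally Lipschitz and that $\mathcal D$ is pointed and has a locally closed graph. They also need one of two geometric conditions. Under (H1), the domination sets have a solid convex intersection that each of them absorbs under addition. Under (H1′), the closed cone generated by $\bigcup_x\big(f(x)+\mathcal D(f(x))\big)-\bar y$ is not $Y$. Finally, they impose the qualification condition (H3) that $f^{-1}$ or $\mathcal D$ is Lipschitz-like, or a coderivative variant of it in finite dimensions.
- A strictly nondominated point is minimal for the intersection of the domination sets [6, Proposition 2.2]. For finitely many convex cones with a common interior point, the classical rule therefore gives $0\in D^*f(\bar x)(y^*)$ without any qualification condition. However, $y^*$ is then only known to lie in the sum of *all* the dual cones.

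The last observation raises a quantitative question: how many dual cones does a multiplier really need? If one is enough, then (1) holds for piecewise constant structures with no further hypothesis. If $r$ are enough, then a nonzero multiplier exists as soon as any $r$ of the cones have a common interior point.

We answer this question for locally Lipschitz costs and finitely many solid convex cones with a pointed sum, each acting on a closed zone. Join two zones by an edge when they meet at an outcome that improves on $\bar y$ with respect to the sum of the cones, and call the resulting graph $G$. Theorem 3.1 shows that $\operatorname{sbn}(G)$ cones suffice, where $\operatorname{sbn}$ is the strict bramble number, a parameter within a constant factor of treewidth. Theorem 4.1 shows that this bound is attained for every graph. The examples also show that (H3) cannot be deleted from either theorem of [6], even for a structure generated by three polyhedral cones with a common interior point.

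Our arguments borrow from two other sources. Strict brambles come from [7,8], and we use the min-max theorem of Lardas et al. [9]. Chasing a fugitive along a tree decomposition, and letting it hide in a bramble, are standard ideas of graph searching [10]. Our construction is also in the spirit of Strother's continuous set-valued map without fixed points [11]. A related obstruction is Bressan's example [12] of two closed sets that meet at a single point although their approximating cones are strongly transversal. We know of no earlier connection between multiplier rules for nondominated solutions and these graph parameters.

Section 2 collects definitions and tools. Section 3 proves the necessary condition, and Section 4 constructs the matching examples.

## 2 Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are Asplund spaces, and $\mathbb B$ is the closed unit ball of the space at hand. A cone $C$ is *solid* if $\operatorname{int}C\neq\emptyset$ and *pointed* if $C\cap(-C)=\{0\}$. Its dual cone is $C^+:=\{y^*\in Y^*: y^*(y)\ge0\text{ for all }y\in C\}$.

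### 2.1 Optimality Concepts and Zonings

**Definition 2.1 (nondominated solutions).** Let $\bar y=f(\bar x)$. We call $\bar x$ a *local nondominated solution* if
$$\bar y-f(x)\notin\mathcal D(f(x))\setminus\{0\}$$
for all $x$ near $\bar x$. It is *global* if this holds for all $x\in X$.

For continuous $f$ and pointed structures, this agrees with [6, Definition 4.1], by [6, Proposition 2.1].

**Definition 2.2 (zonings).** A finite family $(R_v,K_v)_{v\in V}$ is a *zoning* of $\mathcal D$ at $\bar y$ if:

- (Z1) the *zones* $R_v\subseteq Y$ are closed and cover a neighborhood of $\bar y$;
- (Z2) the $K_v$ are solid closed convex cones, and $K:=\sum_{v\in V}K_v$ is pointed;
- (Z3) $K_u+K_v\subseteq\mathcal D(y)$ for all $y\in R_u\cap R_v$, including the case $u=v$.

The zoning is *exact* if, in addition, $\operatorname{gph}\mathcal D$ is locally closed at $(\bar y,0)$ and each $K_v$ is the constant value of $\mathcal D$ on an open set whose closure contains $\bar y$.

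The sets $\mathcal D(y)$ themselves need not be convex or conic. The main class of examples is the following.

**Proposition 2.1 (finite-valued structures).** *Suppose that $\mathcal D$ has a closed graph and finitely many values, all of them solid convex cones, and that $\mathcal D(\bar y)$ is pointed. Then $\mathcal D$ has an exact zoning at $\bar y$.*

*Proof* Choose an open neighborhood $O$ of $\bar y$ such that each value taken on $O$ is taken in every neighborhood of $\bar y$. Let the $K_v$ be the inclusion-minimal ones among these values, and put $R_v:=\{y:K_v\subseteq\mathcal D(y)\}$. These sets are closed, cover $O$ and contain $\bar y$. Thus $K\subseteq\mathcal D(\bar y)$, and (Z1)–(Z3) follow.

Since the graph is closed and the values are finite in number, all values taken sufficiently near a point $y$ are contained in $\mathcal D(y)$. By minimality, the set $\{y\in O:\mathcal D(y)=K_v\}$ is therefore open. Its closure contains $\bar y$. □

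Given $f$ and a zoning, put $I(x):=\{v\in V:f(x)\in R_v\}$.

**Definition 2.3 (admissible graphs and multipliers).**

(i) A graph $G$ with vertex set $V$ is *admissible* if $I(x)$ is a clique of $G$ for every $x$ near $\bar x$ with $\bar y-f(x)\in K\setminus\{0\}$.

(ii) A set $W\subseteq V$ *carries a multiplier* if there are $y_v^*\in K_v^+$, $v\in W$, not all zero, such that
$$0\in D^*f(\bar x)\Big(\sum_{v\in W}y_v^*\Big).\tag{2}$$

The complete graph is always admissible. So is the graph that joins two zones when they meet at a point other than $\bar y$. The sum in (2) is nonzero whenever the cones $K_v$, $v\in W$, have a common interior point, and in particular when $|W|=1$.

### 2.2 Scalarization and Generalized Differentiation

We write $\widehat N$ and $N$ for the Fréchet and limiting normal cones, and $\partial$ for the limiting subdifferential. The coderivative of $F$ is defined by
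$$D^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N((x,y);\operatorname{gph}F)\}.$$
We use three facts from [13].

- (F1) Suppose that a convex Lipschitz function $g$ on an Asplund space has a local minimum over a locally closed set $\Omega$ at $p$. For every $\varepsilon>0$ there are $p_1$ and $p_2\in\Omega$, both within $\varepsilon$ of $p$, with $0\in\partial g(p_1)+\widehat N(p_2;\Omega)+\varepsilon\mathbb B$ (the fuzzy sum rule).
- (F2) Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.
- (F3) For locally Lipschitz $f$ in finite dimensions, $D^*f(x)(y^*)=\partial\langle y^*,f\rangle(x)$. Adding a $C^1$ function translates a subdifferential by the gradient of that function.

Fix $k_v\in\operatorname{int}K_v$. The Gerstewitz function $\varphi_v(y):=\inf\{s\in\mathbb R:y\in sk_v-K_v\}$ is continuous and sublinear, and it is negative exactly on $-\operatorname{int}K_v$. Moreover, $\partial\varphi_v(0)=\{y^*\in K_v^+:y^*(k_v)=1\}$; see [14,15]. For $\emptyset\ne W\subseteq V$, put
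$$\varphi_W:=\max_{v\in W}\varphi_v,\qquad L_W:=\bigcap_{v\in W}\operatorname{int}K_v.$$
Then $\varphi_W$ is sublinear and is negative exactly on $-L_W$. For all $y\in Y$,
$$\partial\varphi_W(y)\subseteq\partial\varphi_W(0)=\operatorname{conv}\bigcup_{v\in W}\partial\varphi_v(0).\tag{3}$$

### 2.3 Strict Brambles

All graphs are finite, simple and nonempty. A *strict bramble* of $G$ is a family of nonempty vertex sets that induce connected subgraphs and intersect pairwise. A vertex set *covers* the family if it meets every member. The *order* of the family is the least size of a cover, and $\operatorname{sbn}(G)$ is the largest order of a strict bramble.

One has $\operatorname{sbn}(G)=1$ exactly for forests, and $\operatorname{sbn}(G)=\lceil n/2\rceil$ for the complete graph on $n$ vertices. The treewidth satisfies $\operatorname{sbn}(G)-1\le\operatorname{tw}(G)\le2\operatorname{sbn}(G)-1$; see [7–9].

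A *lenient tree decomposition* of $G$ is a finite tree $T$ with *bags* $\chi(t)\subseteq V$, $t\in T$, such that:

- (T1) for each $v\in V$, the set $T_v:=\{t:v\in\chi(t)\}$ is a nonempty subtree;
- (T2) for each edge $uv$, there are equal or adjacent nodes $t,t'$ with $\{u,v\}\subseteq\chi(t)\cup\chi(t')$.

**Lemma 2.1 ([9]).** *The minimum of $\max_t|\chi(t)|$ over all lenient tree decompositions of $G$ equals $\operatorname{sbn}(G)$.*

We may assume that all bags are nonempty, by repeatedly replacing an empty bag with a copy of an adjacent nonempty one.

## 3 Necessary Conditions with Few Cones

**The standing assumptions.** The function $f:X\to Y$ is Lipschitz near $\bar x$, and $(R_v,K_v)_{v\in V}$ is a zoning of $\mathcal D$ at $\bar y=f(\bar x)$. After translations, $\bar x=0$ and $\bar y=0$.

We first show that the absence of a multiplier allows us to steer the outcome.

**Lemma 3.1 (uniform descent).** *Suppose that a nonempty set $W\subseteq V$ carries no multiplier. Then there is $\delta>0$ with the following property. Whenever $\|x\|\le\delta$ and $0<s\le\delta$, some $x'$ satisfies*
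$$\|x'-x\|\le s,\qquad\varphi_W(f(x')-f(x))\le-\delta s.$$

*Proof* Otherwise there are $x_j\to0$ and positive $s_j\to0$ such that
$$\psi_j:=\varphi_W(f(\cdot)-f(x_j))>-s_j/j\quad\text{on }x_j+s_j\mathbb B.$$
Since $\psi_j(x_j)=0$, Ekeland's principle gives a point $z_j$ with $\|z_j-x_j\|\le s_j/2$ that locally minimizes $\psi_j+(2/j)\|\cdot-z_j\|$. Hence $(z_j,f(z_j))$ locally minimizes the convex Lipschitz function
$$(x,y)\mapsto\varphi_W(y-f(x_j))+(2/j)\|x-z_j\|$$
over $\operatorname{gph}f$.

By (F1) and (3), there are points $p_j\to(0,0)$ of $\operatorname{gph}f$ and normals $(x_j^*,-y_j^*)\in\widehat N(p_j;\operatorname{gph}f)$ with
$$\|x_j^*\|\to0,\qquad\operatorname{dist}(y_j^*,\partial\varphi_W(0))\to0.$$
The set $\partial\varphi_W(0)$ is weak\* compact. By (F2), a subsequence of $(y_j^*)$ converges weak\* to one of its elements $y^*$, and then $0\in D^*f(0)(y^*)$. By (3), $W$ carries a multiplier, a contradiction. □

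**Lemma 3.2 (paths between two intersections).** *Let $W,W'\subseteq V$ be nonempty, and suppose that $W'$ carries no multiplier. There are $\kappa\ge1$ and $\rho>0$ such that every $x\in\rho\mathbb B$ with $f(x)\in-L_W$ is the initial point of a polygonal path with these properties:*

*(a) the path lies in $\kappa\|x\|\mathbb B$;*

*(b) along the path, $f$ takes values in $-(L_W+L_{W'})$;*

*(c) at its endpoint, $f$ takes a value in $-L_{W'}$.*

*Proof* Take $\delta$ from Lemma 3.1 for $W'$, small enough that $f$ is Lipschitz on $\delta\mathbb B$. Let $\ell>0$ be a Lipschitz constant of both $f$ and $\varphi_{W'}\circ f$ on this ball. Put $\kappa:=2+\ell/\delta$ and $\rho:=\delta/\kappa$.

We have $x\ne0$, because $0\notin L_W$. Since $L_W$ is open, we can choose $0<s\le\|x\|$ with $f(x)+\ell s\mathbb B\subseteq-L_W$. Let $n$ be the least integer with $n\delta s>\ell\|x\|$. Then $\|x\|+ns\le\kappa\|x\|\le\delta$.

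We may therefore apply Lemma 3.1 $n$ times with step $s$, starting at $x_0=x$. By sublinearity, the resulting points satisfy
$$\varphi_{W'}(f(x_i)-f(x))\le-i\delta s,\qquad i=1,\dots,n.$$
Join consecutive points by segments. Then (a) holds. Property (c) follows from $\varphi_{W'}(f(x_n))\le\ell\|x\|-n\delta s<0$. On the segment $[x_{i-1},x_i]$, the values of $f$ lie in
$$f(x_i)+\ell s\mathbb B\subseteq f(x)+\ell s\mathbb B-L_{W'}\subseteq-(L_W+L_{W'}),$$
which proves (b). □

At a nondominated solution, an outcome in $-L_W$ must avoid all the zones indexed by $W$. We use this to chase the outcome through the graph of zones.

**Theorem 3.1 (necessary condition).** *Under the standing assumptions, let $\bar x$ be a local nondominated solution and let $G$ be an admissible graph. Then every lenient tree decomposition of $G$ has a bag that carries a multiplier. In particular, (2) holds with $|W|\le\operatorname{sbn}(G)$.*

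*Proof* Let $(T,\chi)$ be a lenient tree decomposition with nonempty bags, and suppose that no bag carries a multiplier. Write $L_t:=L_{\chi(t)}$.

Choose $\kappa,\rho$ so that Lemma 3.2 holds for all pairs of bags. Decrease $\rho$ so that, on $\kappa\rho\mathbb B$, the function $f$ is continuous, the sets $I(x)$ are nonempty, and the conditions in Definitions 2.1 and 2.3(i) hold. By (Z2), every set $L_t$ and every set $L_t+L_{t'}$ lies in $K\setminus\{0\}$. By (Z3) and nondominatedness,
$$f(x)\notin-(K_u+K_w)\quad\text{if }x\in\kappa\rho\mathbb B,\ f(x)\ne0\text{ and }u,w\in I(x).\tag{4}$$

For adjacent nodes $t,t'$, let $V(t,t')$ consist of the vertices $v$ for which $T_v$ lies in the component of $t'$ after the edge $tt'$ is deleted. By (T1), the three sets
$$V(t,t'),\qquad V(t',t),\qquad\chi(t)\cap\chi(t')$$
partition $V$. By (T2),
$$u\in V(t',t),\ w\in V(t,t'),\ uw\in E(G)\quad\Longrightarrow\quad u\in\chi(t),\ w\in\chi(t').\tag{5}$$

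*One step of the chase.* Let $\|x\|\le\rho$ and $f(x)\in-L_t$, and pick $v\in I(x)$. By (4), $v\notin\chi(t)$. Hence $v\in V(t,t')$ for some neighbor $t'$ of $t$. Follow the path of Lemma 3.2 from $x$ to a point $x'$ with $f(x')\in-L_{t'}$.

Let $\xi$ be a point of this path, so that $f(\xi)\in-(L_t+L_{t'})$. The set $I(\xi)$ misses $\chi(t)\cap\chi(t')$, since any $w$ in this intersection satisfies $f(\xi)\in-K_w$. Nor can $I(\xi)$ contain both some $u\in V(t',t)$ and some $w\in V(t,t')$. These vertices would be adjacent by admissibility, and (5) would give $f(\xi)\in-(K_u+K_w)$, contrary to (4).

Thus the path is covered by two disjoint closed sets: the points where $I(\xi)$ meets $V(t,t')$, and those where it meets $V(t',t)$. The first set contains $x$. By connectedness,
$$I(x')\subseteq V(t,t').$$
Since $V(t,t')$ and $V(t',t)$ are disjoint, a further step from $(x',t')$ cannot return to the node $t$.

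*Iteration.* Fix a node $t_0$. Lemma 3.1, applied at the origin, gives $x_0$ with $f(x_0)\in-L_{t_0}$ and $\kappa^{|T|}\|x_0\|\le\rho$. Each step multiplies the norm by at most $\kappa$, so we can make $|T|$ steps. They form a walk in $T$ without immediate returns. Such a walk in a tree has distinct nodes, but ours has $|T|+1$ of them. This is a contradiction.

Filling empty bags as in Section 2.3 creates no new bags, so the first assertion holds for every decomposition. The second follows from Lemma 2.1. □

The theorem replaces the requirement that all cones intersect by a condition on small subfamilies.

**Corollary 3.1 (nonzero multipliers).** *In the setting of Theorem 3.1, suppose that any $\operatorname{sbn}(G)$ of the cones $K_v$ have a common interior point. Then $0\in D^*f(\bar x)(y^*)$ for some $y^*\ne0$ in the sum of at most $\operatorname{sbn}(G)$ dual cones.*

*Proof* Evaluate the sum in (2) at a common interior point of the cones indexed by $W$. The value is positive. □

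**Corollary 3.2 (the coderivative rule for forests).** *In the setting of Theorem 3.1, suppose that the zoning is exact and $G$ is a forest. Then (1) holds with a nonzero $y^*$ in one of the cones $K_v^+$.*

*Proof* Theorem 3.1 gives $v$ and $y^*\in K_v^+\setminus\{0\}$ with $0\in D^*f(\bar x)(y^*)$. There are points $y\to\bar y$ near which $\mathcal D\equiv K_v$. At these points, $(0,-y^*)\in\widehat N((y,0);\operatorname{gph}\mathcal D)$. Hence $0\in D^*\mathcal D(\bar y,0)(y^*)$. Since $0\in D^*f(\bar x)(0)$, we obtain (1). □

**Example 3.1** The structure in [6, Example 4.1] uses two solid cones $C_1,C_2\subset\mathbb R^2$ with $C_1\cap C_2=\{0\}$. They act on the two sides of a line, and their sum $\mathbb R^2_+$ acts on the line. At $\bar y=0$ this is an exact zoning with two vertices. Corollary 3.2 thus gives (1) for *every* locally Lipschitz cost with a local nondominated solution of value $0$. Neither (H1′) nor a qualification condition has to be checked.

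## 4 Lower Bounds

We now turn an arbitrary strict bramble into an optimization problem.

**The standing assumptions for graphs.** $G$ is a graph with vertex set $V$, and $\mathcal B=\{B_1,\dots,B_N\}$, $N\ge1$, is a strict bramble of $G$. We write $|\cdot|$ for the Euclidean norm.

Draw $G$ in $\mathbb R^4$ with straight edges and with vertices $p_v=(1,\tau_v,\tau_v^2,\tau_v^3)$, where the numbers $\tau_v$ are distinct. Any set of at most four of these points is linearly independent, so the drawing is an embedding.

Let $P_i$ be the drawing of the subgraph induced by $B_i$. Let $S_v$ consist of $p_v$ and the closed half-edges at $p_v$. Define
$$Z_v:=\{z\in\mathbb R^4:\operatorname{dist}(z,\operatorname{cone}S_v)\le\operatorname{dist}(z,\operatorname{cone}S_u)\text{ for all }u\in V\}.$$
These are closed cones that cover $\mathbb R^4$, and $Z_v$ meets the drawing exactly in $S_v$.

The compact set $P_i$ is therefore disjoint from $Z_v$ for $v\notin B_i$. It is also disjoint from $Z_u\cap Z_v$ when $u,v$ are distinct and nonadjacent. Hence there is $\varepsilon>0$ such that, for all $i$,
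$$\operatorname{dist}(z,P_i)\le\varepsilon\quad\Longrightarrow\quad\{v:z\in Z_v\}\text{ is a clique contained in }B_i.\tag{6}$$

The next lemma is where we use that the members of $\mathcal B$ are connected and intersect pairwise.

**Lemma 4.1 (a Lipschitz family of hiding places).** *There is a map $\beta:\mathbb R^N\rightrightarrows\mathbb R^4$ with nonempty compact values, Lipschitz in the Hausdorff metric, such that $\beta(0)=\{0\}$ and*
$$\beta(a)\subseteq\|a\|_\infty\bigcup\{P_j:|a_j|>\tfrac12\|a\|_\infty\}\quad\text{for }a\ne0.\tag{7}$$

*Proof* For all $i,j$, choose a Lipschitz surjection $\gamma_{ij}:[0,1]\to P_j$ with $\gamma_{ij}(0)\in P_i$. A walk through all of $P_j$ starting at a vertex of $B_i\cap B_j$ will do. Let $\ell$ be a common Lipschitz constant.

For $\theta\in[0,1]^N$ with $\max_i\theta_i=1$, put
$$\beta_0(\theta):=\big\{\gamma_{ij}(s):1\le i,j\le N,\ \ 0\le s\le\min\{2\theta_i-1,\,2\theta_j\}\big\}.$$
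This set is compact and nonempty. It lies in $\bigcup_{\theta_j>0}P_j$. Indeed, $s>0$ forces $\theta_j>0$, while $s=0$ gives a point of $P_i$ with $\theta_i\ge1/2$.

We claim that $\beta_0$ is $4\ell$-Lipschitz. Let $\delta=\|\theta-\theta'\|_\infty$ and $p=\gamma_{ij}(s)\in\beta_0(\theta)$, with $s$ as in the definition.

If $s\ge2\delta$, then $\gamma_{ij}(s-2\delta)\in\beta_0(\theta')$, and this point is within $2\ell\delta$ of $p$.

If $s<2\delta$, then $p$ is within $2\ell\delta$ of $\gamma_{ij}(0)\in P_i$. Choose $k$ with $\theta'_k=1$, and write $\gamma_{ij}(0)=\gamma_{ki}(\sigma)$. Since $2\theta_i'\ge2\theta_i-2\delta\ge1-2\delta$, the point $\gamma_{ki}(\max\{\sigma-2\delta,0\})$ belongs to $\beta_0(\theta')$. It is within $4\ell\delta$ of $p$. The claim follows by symmetry.

For $a\ne0$, set
$$\theta_i(a):=\max\{2|a_i|/\|a\|_\infty-1,\,0\},\qquad\beta(a):=\|a\|_\infty\,\beta_0(\theta(a)),$$
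and let $\beta(0):=\{0\}$. Then (7) holds. For $0<\|a\|_\infty\le\|a'\|_\infty$, we have
$$\|\theta(a)-\theta(a')\|_\infty\le4\|a-a'\|_\infty/\|a'\|_\infty.$$
Thus $\beta$ is Lipschitz with constant $\Lambda:=16\ell+\max_v|p_v|$. □

**Theorem 4.1 (lower bound).** *Under the standing assumptions for graphs, there are a locally Lipschitz function $f:\mathbb R^{N+4}\to\mathbb R^{N+5}$ with $f(0)=0$ and a structure $\mathcal D$ with an exact zoning at $0$, indexed by $V$, such that:*

*(i) $\mathcal D$ has a closed graph and finitely many values, which are pointed polyhedral cones with a common interior point;*

*(ii) the origin is a global nondominated solution, and $G$ is admissible;*

*(iii) a set $W\subseteq V$ carries a multiplier if and only if it covers $\mathcal B$;*

*(iv) if $\mathcal B$ has order at least two, then no $y^*\ne0$ satisfies (1), although all assumptions of [6, Theorems 4.1 and 4.2] other than (H3) hold.*

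*Proof* Take $\varepsilon$ from (6) and $\beta$ from Lemma 4.1. For $(a,z)\in\mathbb R^N\times\mathbb R^4$, define
$$h(a,z):=\operatorname{dist}(z,\beta(a)),\qquad f(a,z):=\Big(a,\ |z|z,\ \frac N\varepsilon h(a,z)-\sum_{i=1}^Na_i\Big).$$
The function $h$ is Lipschitz, so $f$ is locally Lipschitz. Write the points of the image space as $(a,b,c)\in\mathbb R^N\times\mathbb R^4\times\mathbb R$. Put $\omega_{v,i}:=1/(2N)$ if $v\in B_i$, and $\omega_{v,i}:=2$ otherwise. Define
$$K_v:=\{(a,b,c):\|b\|_\infty\le c,\ |a_i|\le\omega_{v,i}\,c\text{ for all }i\},$$
$$R_v:=\mathbb R^N\times Z_v\times\mathbb R,\qquad\mathcal D(y):=\sum_{v:\,y\in R_v}K_v.$$

(i) Each $K_v$ is polyhedral and has $(0,0,1)$ in its interior. Every nonzero element of $K=\sum_vK_v$ has $c>0$, so $K$ is pointed. Since the zones are closed, $\mathcal D(y')\subseteq\mathcal D(y)$ for all $y'$ near $y$. Hence the graph is closed. For $s>0$, the point $sp_v$ belongs to $Z_v$ and to no other $Z_u$. The zoning is therefore exact.

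(ii) Suppose that $y=f(a,z)\in-K\setminus\{0\}$, and let $-c$ be its last coordinate. Then
$$0<c=\sum_ia_i-\frac N\varepsilon h(a,z)\le N\|a\|_\infty.\tag{8}$$
In particular, $a\ne0$ and $h(a,z)<\varepsilon\|a\|_\infty$. By (7), there is an index $j$ with
$$|a_j|>\tfrac12\|a\|_\infty,\qquad\operatorname{dist}(z/\|a\|_\infty,P_j)\le\varepsilon.$$
The sets $Z_v$ are cones, so $y\in R_v$ if and only if $z/\|a\|_\infty\in Z_v$. By (6), the set $I(a,z)$ is a clique contained in $B_j$. This proves that $G$ is admissible.

It also shows that every $(a',b',c')\in\mathcal D(y)$ satisfies $|a_j'|\le c'/(2N)$. If $-y\in\mathcal D(y)$, then (8) gives $|a_j|\le\frac12\|a\|_\infty$, contrary to the choice of $j$. Outcomes outside $-K$ cannot dominate $0$, because all values of $\mathcal D$ lie in $K$. Thus the origin is globally nondominated.

(iii) We first show that
$$\partial h(0,0)\cap(\mathbb R^N\times\{0\})=\{(0,0)\}.\tag{9}$$
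The origin minimizes $h$, so $(0,0)\in\partial h(0,0)$.

Conversely, let $(\xi,\zeta)$ be a Fréchet subgradient of $h$ at any point $(a,z)$. Let $p\in\beta(a)$ be nearest to $z$. For $s>0$, choose $p_s\in\beta(a+s\xi)$ with $|p_s-p|\le\Lambda s|\xi|$. Then
$$h(a+s\xi,\ z+p_s-p)\le h(a,z).$$
The subgradient inequality gives $s|\xi|^2\le\Lambda s|\xi||\zeta|+o(s)$, so $|\xi|\le\Lambda|\zeta|$. This inequality passes to limiting subgradients and proves (9).

The map $z\mapsto|z|z$ is $C^1$ and has zero derivative at the origin. By (F3), for $y^*=(\alpha,\eta,\lambda)$ with $\lambda\ge0$,
$$D^*f(0)(y^*)=(\alpha-\lambda\mathbf 1,\,0)+\frac{\lambda N}\varepsilon\,\partial h(0,0),\tag{10}$$
where $\mathbf 1=(1,\dots,1)$. By (9), this set contains the origin if and only if $\alpha=\lambda\mathbf 1$.

Suppose that $W$ carries a multiplier with sum $y^*=(\alpha,\eta,\lambda)$. Since $(0,0,1)$ is interior to all the cones, $\lambda>0$. Hence $\alpha=\lambda\mathbf 1$. If $W$ missed some $B_i$, then $(-2e_i,0,1)$, with $e_i$ the $i$-th unit vector, would belong to $K_v$ for every $v\in W$. But $y^*$ takes the negative value $-\lambda$ at this vector. So $W$ covers $\mathcal B$.

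Conversely, suppose that $W$ covers $\mathcal B$, and choose $v(i)\in W\cap B_i$. Then $(e_i,0,1/N)\in K_{v(i)}^+$. These vectors add up to $(\mathbf 1,0,1)$, so $W$ carries a multiplier.

(iv) Let $(u^*,-y^*)$ be a Fréchet normal to $\operatorname{gph}\mathcal D$ at $(y,d)$. Since $\mathcal D(y)$ depends only on the coordinate $b$ of $y$, we have $u^*\in\{0\}\times\mathbb R^4\times\{0\}$. If $y\in R_v$, then $d+K_v\subseteq\mathcal D(y)$, so $y^*\in K_v^+$. Passing to limits, we get
$$u^*\in D^*\mathcal D(0,0)(y^*)\quad\Longrightarrow\quad u^*\in\{0\}\times\mathbb R^4\times\{0\}\ \text{ and }\ y^*\in\bigcup_vK_v^+.$$
For such $u^*$, formula (10) gives $D^*f(0)(u^*)=\{0\}$. A nonzero solution of (1) would thus be a multiplier carried by a single vertex. This is impossible by (iii).

It remains to check the assumptions of [6]. We have already proved Lipschitz continuity and closedness of the graph. The structure is pointed in the sense of [6], because all its values lie in $K$.

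The outcome $f(0,sp_v)$, $s>0$, has domination set $K_v$. The intersection of the domination sets at nearby outcomes is therefore $C:=\bigcap_vK_v$. This is a solid convex cone with $\mathcal D(y)+C\subseteq\mathcal D(y)$ for all $y$, which is (H1).

Finally, if $f(x)+\mathcal D(f(x))$ met $-\operatorname{int}C$, then $-f(x)$ would be a nonzero element of $\mathcal D(f(x))$. This contradicts (ii). So the closed cone generated by all these sets misses the open cone $-\operatorname{int}C$, which gives (H1′). □

We can now answer the question of the introduction.

**Corollary 4.1 (the number of cones).** *Consider local nondominated solutions of locally Lipschitz problems in Asplund spaces with a zoning. For each class below, let $r$ be the least integer such that a multiplier is always carried by at most $r$ vertices.*

*(a) If a given graph $G$ is admissible, then $r=\operatorname{sbn}(G)$.*

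*(b) If the zoning has $n$ zones, then $r=\lceil n/2\rceil$.*

*(c) If $Y=\mathbb R^m$ with $m\ge7$, then $\lceil(m-5)/2\rceil\le r\le m+1$.*

*The lower bounds hold already in finite dimensions, for polyhedral cones with a common interior point.*

*Proof* Part (a) follows from Theorems 3.1 and 4.1, using a strict bramble of maximal order. Part (b) is the case of the complete graph.

For the lower bound in (c), put $N=m-5$. Let $G$ be the complete graph whose vertices are the two-element subsets of $\{1,\dots,N\}$, and let $B_i$ consist of the pairs containing $i$. These sets form a strict bramble of order $\lceil N/2\rceil$, and Theorem 4.1 applies.

For the upper bound, take a multiplier from Theorem 3.1 and scale it so that $\sum_vy_v^*(k_v)=1$. Its sum is then a convex combination of points of the sets $\partial\varphi_v(0)$. By Carathéodory's theorem, $m+1$ such points suffice. □

**Corollary 4.2 (when the qualification condition can be dropped).** *For a graph $G$, the following are equivalent:*

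*(a) $G$ is a forest;*

*(b) rule (1) holds with $y^*\ne0$ at every local nondominated solution of every locally Lipschitz problem that has an exact zoning for which $G$ is admissible;*

*(c) statement (b) holds for the finite-dimensional problems that also satisfy (H1) and (H1′).*

*Proof* Corollary 3.2 shows that (a) implies (b), and (b) clearly implies (c). If $G$ contains a cycle, split it into three consecutive paths that share only their endpoints. Their vertex sets form a strict bramble of order two. By Theorem 4.1(iv), (c) fails. □

**Remark 4.1 (comparisons with existing results).**

(1) For the triangle, Theorem 4.1 gives a cost $f:\mathbb R^7\to\mathbb R^8$ and a structure generated by three polyhedral cones for which (1) fails. Thus (H3) cannot be removed from [6, Theorems 4.1 and 4.2], even for convex cone-valued structures.

(2) The lower bound does not depend on our choice of the generating cones. Every value of $\mathcal D$ in Theorem 4.1 contains some $K_v$. Hence no nonzero $y^*$ with $0\in D^*f(0)(y^*)$ lies in $\mathcal D(y_1)^++\dots+\mathcal D(y_r)^+$, for any points $y_1,\dots,y_r$, when $r$ is less than the order of $\mathcal B$.

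(3) Nonsmoothness is essential. In the setting of Theorem 3.1, suppose that $f$ is Fréchet differentiable at $0$ and that $\mathcal D(y)\supseteq\sum_{v:\,y\in R_v}K_v$. Then a single vertex carries a multiplier. Otherwise, separation gives vectors $d_v$ with $\nabla f(0)d_v\in-\operatorname{int}K_v$. For small $s>0$ and $\lambda$ in the unit simplex of $\mathbb R^V$, put $x_\lambda=s\sum_v\lambda_vd_v$. Kakutani's theorem gives a $\lambda$ supported on $I(x_\lambda)$. Then $-f(x_\lambda)\in\sum_{\lambda_v>0}\operatorname{int}K_v$, contrary to nondominatedness.

## 5 Conclusions

For locally Lipschitz problems with finitely many zones and solid convex cones with a pointed sum, the worst-case number of dual cones in a multiplier is exactly the strict bramble number of an admissible graph. This gives necessary conditions without a direction common to all the cones and without a qualification condition. For exact zonings, it also shows that the coderivative rule of [6] holds unconditionally precisely when the graph is a forest.

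The bounds in terms of the graph and of the number of zones are exact. In terms of the image dimension $m$, we have determined only the linear order of growth, and the constant between $1/2$ and $1$ remains open. We have not treated cones with empty interior.
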